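# Can a Network That Fails Be Its Own Pseudo-Labeler? Sharp Thresholds for Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for training neural networks on pseudo-labels usually start from a teacher that is already accurate. In practice the teacher is a similar network trained on the few available labels. We study this closed loop in the two-layer convolutional model of Kou et al. (2023a), where such a teacher memorizes noise. We prove that its test error tends to $1/2$, and that a student of the same architecture, trained only on its hard labels, can still reach vanishing test error. For width $m$, self-training lowers the number of labels needed by a factor of $\sqrt m$, up to logarithms. We find the exact limiting success probability at the threshold, and show that below it no student algorithm beats chance. Above it, several rounds can succeed with polynomially fewer unlabeled examples than one round. Finally, with linear probing, two failed teachers suffice even below the threshold, whereas one succeeds with a probability given by an arcsine formula.

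## 1 Introduction

In *self-training*, a teacher is fitted to a small labeled set and then labels a larger unlabeled set for a student (Lee, 2013; Xie et al., 2020). Kou et al. (2023a) analyzed pseudo-labeling for a two-layer convolutional neural network (CNN) whose inputs have one signal patch and one noise patch. They proved that the CNN has constant test loss when trained on the labeled set alone. They also proved that it has vanishing test loss after pre-training and linear probing, provided that the pseudo-labelers beat random guessing by a constant.

Those pseudo-labelers are supplied from outside. The one a practitioner would use is the supervised CNN, which is exactly the network shown to fail. We therefore ask: *can the network that fails serve as its own pseudo-labeler?*

The answer depends on the failed network's small deviation from chance, which a constant lower bound on the test loss does not reveal. We compute this deviation. Let the activation be $\mathrm{ReLU}^q$, let $m$ be the width, and let $\beta$ be the $q$-th power of the signal-to-noise ratio. Our contributions are the following.

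- With $n_{\rm l}\ll1/\beta$ labels, the teacher has test error $1/2+o(1)$ throughout training. Its advantage on each class is proportional to $\beta(\theta+Z)$. The asymptotically Gaussian term $Z$ comes from initialization, and $\theta=\widetilde\Theta(\sqrt m\,n_{\rm l}\beta)$ comes from the labels.
- Given enough unlabeled data, self-training succeeds with probability tending to one if and only if $\theta\to\infty$. We give the limit law for finite $\theta$, and a lower bound for all student algorithms when $\theta\to0$.
- For a teacher whose advantage has order $\gamma$, one round needs about $1/(\beta\gamma)$ unlabeled examples. Boundedly many rounds need only about $\max\{\gamma^{-2},1/(\sqrt m\beta^2)\}$, although every intermediate student is at chance level. No algorithm can improve the term $\gamma^{-2}$.
- With linear probing, two failed teachers suffice for every $\theta$. This removes the external pseudo-labelers from the separation of Kou et al. (2023a).

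**Notation.** All limits are as $d\to\infty$. We write $\iota=\log d$, $[x]_+=\max\{x,0\}$ and $\mathrm{sign}(0)=1$. The relation $a\ll b$ means that $a\le d^{-c}b$ for some constant $c>0$ and all large $d$. A tilde hides powers of $\iota$. The symbols $O_P$ and $o_P$ denote orders in probability. An event has *overwhelming probability* if it fails with probability $d^{-\omega(1)}$.

## 2 Related Work

**Theory of self-training.** Oymak & Gulcu (2021) and Frei et al. (2022) study linear classifiers on mixture models. The latter start from a pseudo-labeler whose error is below a small constant. Wei et al. (2021) treat deep networks under an expansion assumption, and Zhang et al. (2022) analyze iterated self-training of one-hidden-layer networks. Wu et al. (2026) describe a trade-off between denoising and forgetting in iterated linear regression.

**Weak-to-strong generalization.** The closest result for a teacher at chance level is due to Wu & Sahai (2025). Their teacher and student are minimum-norm linear interpolators, and the student is given better features. Among feature learning results, Oh et al. (2025) use a linear CNN teacher that correctly classifies data containing an easy signal. Awano & Suzuki (2026) use a teacher already aligned with the target. Our teacher and student share one architecture and one initialization law, and the teacher's advantage vanishes.

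**Uninformative supervision.** Maennel et al. (2020) show that random labels can align filters with the principal components of the data. Sarnthein et al. (2023) observe empirically that distilling an untrained teacher improves linear probing. The case $\theta\to0$ of Theorem 4.3 is a rigorous result of the latter kind.

**Feature learning by neural networks.** Cao et al. (2022) locate the transition from harmful to benign overfitting in this model at $n_{\rm l}\beta=\widetilde\Theta(1)$. Kou et al. (2023b) treat the ReLU activation. We use the signal-noise decomposition of Cao et al. We also use a continuous-time form of the tensor power argument of Allen-Zhu & Li (2023), who showed how initialization determines what ensembles and distilled networks learn.

## 3 Problem Setup and Preliminaries

The data and the network are those of Kou et al. (2023a). We train by gradient flow instead of gradient descent.

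### 3.1 Data Distribution

**Definition 3.1.** Fix $\mathbf v\in\mathbb R^d$ and let $\boldsymbol\Pi$ be the projection onto $\mathbf v^\perp$. The label $y$ is uniform on $\{\pm1\}$. The input $\mathbf x$ consists of the patches $y\mathbf v$ and $\boldsymbol\xi$ in uniformly random order, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_p^2\boldsymbol\Pi)$ is independent of $y$.

The *edge* of a function $f$ on class $y$ is $e_y(f)=\mathbb E[y\,\mathrm{sign}f(\mathbf x)\mid y]$. Its test error is therefore $\mathrm{err}(f)=\frac12-\frac14(e_1(f)+e_{-1}(f))$.

### 3.2 Supervised Learning Models

Let $u_j=1$ for $j\le m$ and $u_j=-1$ for $m<j\le2m$. The CNN is
$$f_{\mathbf W}(\mathbf x)=\sum_{j=1}^{2m}u_j\Big([\langle\mathbf w_j,\mathbf x^{(1)}\rangle]_+^q+[\langle\mathbf w_j,\mathbf x^{(2)}\rangle]_+^q\Big).$$
Every network starts from its own independent weights $\mathbf w_j(0)\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$. Set
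$$\beta=\Big(\frac{\|\mathbf v\|_2}{\sigma_p\sqrt d}\Big)^q,\qquad \nu=\sigma_0\sigma_p\sqrt d,\qquad\kappa=q\nu^{q-2}\sigma_p^2d .$$
Given examples $(\mathbf x_i,\widehat y_i)_{i\le n}$ and the loss $\ell(z)=\log(1+e^{-z})$, the weights follow
$$\dot{\mathbf W}=-\kappa^{-1}\nabla L(\mathbf W)-\lambda\mathbf W,\qquad L(\mathbf W)=\frac1n\sum_{i=1}^n\ell\big(\widehat y_if_{\mathbf W}(\mathbf x_i)\big).\tag{3.1}$$
Here $\lambda\ge0$ is the weight decay, and $\kappa$ only fixes the unit of time. This is the gradient flow of a nonnegative $C^2$ function, so it exists for all time.

Fix a constant $C_0\ge1$. We call a network *overfitted* if $\lambda=0$ and the flow is stopped at a deterministic time $T\in[n\iota,d^{C_0}]$. The *teacher* is an overfitted network trained on $n_{\rm l}$ examples with their true labels.

### 3.3 Semi-supervised Learning Models

A *student* runs (3.1) on fresh inputs labeled by the sign of an earlier network. It sees no true labels. There are $n_{\rm u}$ unlabeled inputs in total. A network trained on $n$ examples up to time $t$ is *$\gamma$-regularized* if
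$$\frac{\iota^3}{\beta\gamma}\ \le\ \min\{t,1/\lambda\}\ \le\ \frac{\min\{n,\sqrt d\}}{\iota^{q+1}}.\tag{3.2}$$
This covers early stopping without weight decay. It also covers training for arbitrarily long with suitable weight decay.

**Downstream task.** For a fixed $K$, train $K$ teachers on the same labeled set, and one student $f_k$ for each teacher. The linear probe is $\sum_kp_kf_k$. We train $\mathbf p$ by gradient flow on the logistic loss of the labeled set, starting from $\mathbf 0$ and stopping at time $d$.

## 4 Main Results

All results assume the following condition.

**Condition 4.1.** The constants $q\ge3$ and $\epsilon>0$ are fixed. We have $\|\mathbf v\|_2^2=\Theta(d)$, $\sigma_p=\Theta(d^\epsilon)$ and $\sigma_0=\Theta(d^{-3/4})$, so that $\beta=\Theta(d^{-q\epsilon})$. In addition:

1. $m,n_{\rm l}\in[\iota^3,d^{1/12}]$, $\;1/\beta\le d^{1/12}$, and $n_{\rm u}\le d^{C_0}$;
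2. $n_{\rm l}\ll1/\beta$ and $m\le\beta^{-2}$.

The three scales are those of Kou et al. (2023a). Part 1 makes the dimension large, while allowing $m$ and $n_{\rm l}$ to be polylogarithmic or polynomial. Part 2 is the regime where the teacher fails.

Let $M_p=\mathbb E[\zeta]_+^p$ for $\zeta\sim\mathcal N(0,1)$. Put $V=M_{2q}-M_q^2$ and $\rho=M_q^2/V\in(0,1)$. Define
$$\tau_*=\frac{(2\log m)^{1-q/2}}{q-2},\qquad \alpha=qM_{2q-2}\sqrt{\frac{2m}{V}}\,\beta\tau_*,\qquad \theta=\frac{\alpha n_{\rm l}}2,\qquad\gamma=\beta(1+\theta).$$
Condition 4.1 gives $\alpha=O(1)$ and $\gamma\ll1$. The teacher's initial weights determine
$$Z_y=\frac1{\sqrt{2mV}}\sum_{j=1}^{2m}yu_j\Big[\frac{\langle\mathbf w_j(0),y\mathbf v\rangle}{\sigma_0\|\mathbf v\|_2}\Big]_+^q,\qquad y=\pm1.\tag{4.1}$$
By the central limit theorem, $(Z_1,Z_{-1})$ converges in law to a Gaussian pair $(Z_1^\infty,Z_{-1}^\infty)$ with standard marginals and correlation $\rho$.

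**Theorem 4.2** (Semi-supervised Learning: Pre-training)**.** Let $f$ be a $\gamma$-regularized student trained on $n_{\rm u}\gg1/(\beta\gamma)$ inputs labeled by the teacher. With probability $1-o(1)$,
$$\mathrm{err}(f)=\tfrac12\mathbb 1[\theta+Z_1<0]+\tfrac12\mathbb 1[\theta+Z_{-1}<0]\pm d^{-\omega(1)}.$$
In particular, if $\theta\to\theta_\infty\in[0,\infty]$, then
$$\mathbb P\big(\mathrm{err}(f)\le1/d\big)\ \to\ \mathbb P\big(\min\{Z_1^\infty,Z_{-1}^\infty\}>-\theta_\infty\big).$$

The limit equals $1$ only when $\theta_\infty=\infty$. The label threshold is thus
$$n_{\rm l}\asymp\frac{(\log m)^{q/2-1}}{\sqrt m\,\beta}.$$
When $\theta_\infty=0$, the limit is $\frac14+\frac{\arcsin\rho}{2\pi}$. The teacher's random seed then decides whether the student is almost always right, almost always wrong, or almost constant.

**Theorem 4.3** (Semi-supervised Learning: Downstream)**.** Train $K$ students as in Theorem 4.2.

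- If $K\ge2$, the test error and test loss of the probe tend to $0$ in probability, for every $\theta$.
- If $K=1$ and $\theta\to0$, the test error of the probe converges in law. The limit is $0$ with probability $\frac12+\frac{\arcsin\rho}{\pi}$, and $\frac12$ otherwise.

Polylogarithmic $m$ and $n_{\rm l}$, as in Kou et al. (2023a), give $\theta\to0$. For $q=3$ we have $\rho=4/(15\pi-4)$. One teacher then works with limiting probability about $0.53$, and two work with limiting probability $1$.

The next result shows what repeated self-training adds.

**Theorem 4.4** (Semi-supervised Learning: Several Rounds)**.** Suppose that $\theta\to\infty$ and
$$\max\Big\{\frac1{\gamma^2},\frac1{\sqrt m\,\beta^2}\Big\}\ll n_{\rm u}\le d^{1/12}.$$
There are deterministic choices of $R=O(1)$, of $\gamma_R$, and of a split of the unlabeled data into $R+1$ batches with the following property. Let $f^{(0)}$ be the teacher, and train $f^{(k)}$ on batch $k$ labeled by $f^{(k-1)}$. Take $f^{(1)},\dots,f^{(R)}$ overfitted and $f^{(R+1)}$ to be $\gamma_R$-regularized. Then
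$$\mathrm{err}(f^{(k)})=\tfrac12+o_P(1)\ \text{ for }k\le R,\qquad\mathrm{err}(f^{(R+1)})=o_P(1).$$

**Theorem 4.5** (Lower Bounds)**.** Suppose that the teacher labels $n_{\rm u}\le d^{1/12}$ fresh inputs.

1. *One round.* If $n_{\rm u}\ll1/(\beta\gamma)$, the student with $\lambda=0$ satisfies $\sup_{t\le d^{C_0}}|\mathrm{err}(f_{\mathbf W(t)})-\frac12|=o_P(1)$.
2. *Any algorithm.* Let $\mathbf v=\varsigma\mathbf v_0$ with a uniform sign $\varsigma$. Consider any algorithm that receives $\mathbf v_0$, the pseudo-labeled inputs, and any number of further unlabeled inputs. If $\theta\to0$ or $n_{\rm u}\gamma^2\to0$, its expected test error is $\frac12+o(1)$.

Part 2 shows that the label threshold of Theorem 4.2 is optimal, including its logarithmic factor. It also shows that Theorem 4.4 has the optimal exponent when $\theta\le m^{1/4}$.

For example, take $\epsilon<1/(24q)$, $m=\lfloor\beta^{-2}\rfloor$ and $n_{\rm l}=\lfloor\beta^{-1/2}\rfloor$. One round needs about $\beta^{-3/2}$ unlabeled inputs. Several rounds need about $\beta^{-1}$, which no algorithm can improve.

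For comparison, we state what the labels achieve alone.

**Theorem 4.6** (Supervised Learning)**.** With probability $1-o(1)$, the teacher has zero training error and training loss $o(1)$. Along its flow, $\sup_{t\le d^{C_0}}|\mathrm{err}(f_{\mathbf W(t)})-\frac12|=o_P(1)$. At its stopping time,
$$e_y=\sqrt{2/\pi}\;\beta\,\big(\theta+Z_y+o_P(1+\theta)\big),\qquad y=\pm1 .$$

These results go beyond the closest work in three ways. (i) Kou et al. (2023a) and Frei et al. (2022) assume a constant advantage, while here the advantage is derived from training and is polynomially small. (ii) Unlike in Wu & Sahai (2025), the student has no better features than its teacher. (iii) The constant lower bound of Cao et al. (2022) for harmful overfitting is refined, for gradient flow, to a limit law for the accuracy.

## 5 Proof Sketch

The proofs rest on two lemmas, one for regularized networks and one for overfitted networks. Both allow arbitrary labels $\widehat y_i$. Let $y_i$ denote the true labels, and define
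$$a_j=\frac{\langle\mathbf w_j,\mathbf v\rangle}{\sigma_0\|\mathbf v\|_2},\quad\mathbf z_j=\frac{\boldsymbol\Pi\mathbf w_j}{\sigma_0\sqrt d},\quad\mathbf g_i=\frac{\boldsymbol\xi_i}{\sigma_p},\quad h_{ji}=\langle\mathbf z_j,\mathbf g_i\rangle,\quad G_{ik}=\frac{\langle\mathbf g_i,\mathbf g_k\rangle}d .$$
On an input of class $y$ with noise patch $\sigma_p\mathbf g$, the output is $S_y+N(\mathbf g)$, where
$$S_y=\nu^q\beta\sum_ju_j[ya_j]_+^q,\qquad N(\mathbf g)=\nu^q\sum_ju_j[\langle\mathbf z_j,\mathbf g\rangle]_+^q .$$
Let $n_y$ be the number of training inputs in class $y$. The labels enter through
$$\mu_y=\frac1{n_y}\sum_{i:y_i=y}\widehat y_i,\qquad D_y=\sum_{i:y_i=y}y\widehat y_i .$$
Thus $D_y$ counts correct minus incorrect labels in class $y$.

Lemma C.1 defines an event $\mathcal E$ of overwhelming probability for the inputs and initial weights. Call $\mathbf g$ *regular* if $|\langle\mathbf g,\mathbf g_i\rangle|\le\iota\sqrt d$ and $|\langle\mathbf z_j(0),\mathbf g\rangle|\le\iota$ for all $i,j$. On $\mathcal E$, a fresh $\mathbf g$ is regular with overwhelming probability.

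**Lemma 5.1.** Let $n\le d^{C_0}$ and $\gamma'\in[\beta,1]$. Suppose that $\mathcal E$ holds, and that $n_y\ge n/3$ and $|\mu_y|\ge\gamma'/\iota$ for both classes. For large $d$, every $\gamma'$-regularized network satisfies
$$|\tanh(S_y/2)-\mu_y|\le|\mu_y|/\iota,\qquad\max_j\|\mathbf z_j\|_2\le2,\qquad|N(\mathbf g)|\le d^{-1/2}\ \text{ for regular }\mathbf g .$$
In particular, it predicts $\mathrm{sign}(\mu_y)$ on all but a $d^{-\omega(1)}$ fraction of class $y$.

A regularized student therefore takes a majority vote within each true class. The next lemma determines how an overfitted network votes.

**Lemma 5.2.** Let $\lambda=0$ and $n\le d^{1/12}$. Suppose that the inputs and labels are jointly independent of the initial weights. Let $D\ge\sqrt n$ be deterministic, with $|D_y|=O_P(D)$ for both classes and $\beta D\ll1$.

1. We have $\sup_{t\le d^{C_0}}|e_y(f_{\mathbf W(t)})|=O_P(\beta D)$.
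2. With probability $1-o(1)$, the overfitted network has zero training error and training loss $O(1/\iota)$. With $Z_y$ defined by (4.1) from its own initial weights,
$$e_y=\sqrt{2/\pi}\;\beta\,\big(Z_y+\alpha D_y+o_P(1+\alpha D)\big).$$

Each example pushes on the signal coordinates until its noise patch is memorized. The time this takes is set by the largest of $m$ Gaussians, which produces $\tau_*$. All filters then move slightly and in a consistent direction. Their contributions add up at order $m$, while the initial fluctuation has order $\sqrt m$. This is the source of the gain $\sqrt m$.

On a pseudo-labeled batch of size $n$, part 2 multiplies the edge by $\widetilde\Theta(\sqrt m\beta^2n)$. Iterating this gives Theorem 4.4. The appendices contain the full proofs.

## 6 Conclusion and Future Work

An overfitted CNN at chance level can teach a CNN of the same size to classify almost perfectly. Whether it does depends on a comparison between the labels and its own initialization, which we computed exactly. Repeated rounds save unlabeled data, and a second teacher makes linear probing reliable.

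Our thresholds concern these training pipelines, since the data model is easy for an algorithm designed for it. We treat gradient flow, and the unoptimized exponent $1/12$ makes our range of $\epsilon$ smaller than that of Kou et al. (2023a). Theorem 4.5 covers only hard labels on at most $d^{1/12}$ inputs. We do not know whether the term $1/(\sqrt m\beta^2)$ in Theorem 4.4 is necessary for CNN students.

## A Proofs for the Semi-supervised Learning Setting

Throughout, $d$ is large. Appendix B uses only Section A.1 and Appendix C, so we may use its results here.

### A.1 Gradient Calculation

Define the residuals
$$r_i=\frac{\widehat y_i}{1+e^{\widehat y_if(\mathbf x_i)}}=\frac{\widehat y_i-\tanh(f(\mathbf x_i)/2)}2,\qquad R_y=\frac1n\sum_{i:y_i=y}r_i .$$
Projecting (3.1) onto $\mathbf v^\perp$ and onto $\mathbf v$ gives
$$\dot{\mathbf z}_j=-\lambda\mathbf z_j+\frac{u_j}{nd}\sum_ir_i[h_{ji}]_+^{q-1}\mathbf g_i,\qquad\dot a_j=-\lambda a_j+\frac{\beta u_j}n\sum_ir_iy_i[y_ia_j]_+^{q-1}.\tag{A.1}$$
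The value $a_j=0$ is invariant, so $a_j$ keeps its sign. Let $J_y=\{j:ya_j(0)>0\}$ and $b_j=|a_j|$. Then
$$\dot b_j=-\lambda b_j+\beta u_jR_yb_j^{q-1}\quad(j\in J_y),\qquad S_y=\nu^q\beta\sum_{j\in J_y}u_jb_j^q.\tag{A.2}$$
Condition 4.1 gives $\nu^q=\Theta(d^{-q/4}/\beta)$, and hence
$$m\nu^q=O(d^{-7/12}),\qquad m\nu^qd^{q/8}=O(d^{-5/24}),\qquad\frac{\iota^2}{\nu\sqrt d}\le d^{-1/4}.\tag{A.3}$$

### A.2 Proof of Lemma 5.1

**Noise.** Write $\mathbf z_j(s)=e^{-\lambda s}\mathbf z_j(0)+\boldsymbol\Delta_j(s)$ for $s\le t$. Let $T_2$ be the upper bound in (3.2), so that $\int_0^se^{-\lambda r}dr\le T_2$. As long as $\max_{j,i}|h_{ji}|\le2\iota$, variation of constants in (A.1) gives
$$|\langle\boldsymbol\Delta_j,\mathbf g\rangle|\le T_2(2\iota)^{q-1}\Big(\frac1n+\frac\iota{\sqrt d}\Big)=o(1),\qquad\|\boldsymbol\Delta_j\|_2\le T_2(2\iota)^{q-1}\sqrt{2/d}=o(1).$$
Here $\mathbf g$ is any $\mathbf g_i$ or any regular vector. Since $|h_{ji}(0)|\le\iota$, the level $2\iota$ is never reached. By (A.3), $|N(\mathbf g)|\le2m\nu^q(2\iota)^q\le d^{-1/2}$ for all such $\mathbf g$. The bound on $\|\mathbf z_j\|_2$ also follows.

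**Signal.** Fix $y$. Changing the signs of all $u_j$ and $\widehat y_i$ leaves the flow unchanged, so we may assume $\mu_y>0$. The noise bound gives
$$R_y=\frac{n_y}{2n}\big(\mu_y-\tanh(S_y/2)+O(d^{-1/2})\big).$$
Define $S^\pm$ by $\tanh(S^\pm/2)=(1\pm1/\iota)\mu_y$, with $S^+=\infty$ if there is no solution. Then $S^-\ge\mu_y\ge\beta/\iota>|S_y(0)|$.

Put $R_0=\gamma'/(12\iota^2)$. Because $\mu_y/\iota\gg d^{-1/2}$, we have $R_y\ge R_0$ when $S_y\le S^-$, and $R_y<0$ when $S_y=S^+$. By (3.2), $\lambda\le\beta R_0/2$.

On $\mathcal E$, some $j\in J_y$ has $u_j=1$ and $b_j(0)\ge1$. While $S_y\le S^-$, this filter satisfies $\dot b_j\ge\beta R_0b_j^{q-1}/2$. It would diverge by time $2/(\beta R_0)<\iota^3/(\beta\gamma')\le t$. Hence $S_y$ reaches $S^-$ before time $t$.

It remains to show that $S_y$ then stays in $[S^-,S^+]$. By (A.2),
$$\dot S_y=-q\lambda S_y+q\nu^q\beta^2R_y\sum_{j\in J_y}b_j^{2q-2}.$$
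This is negative at $S^+$. At $S^-$ we have $\sum_{J_y}b_j^q\ge S^-/(\nu^q\beta)\ge8m$. Since $b^{2q-2}\ge b^q-1$, it follows that
$$\dot S_y\ge qS^-\big(\tfrac34\beta R_0-\lambda\big)>0 .$$
This proves the bound on $S_y$. Finally, $|S_y|\ge\beta/\iota>d^{-1/2}$, so $S_y$ determines the prediction whenever $\mathbf g$ is regular. $\square$

### A.3 Proof of Theorem 4.2

The window (3.2) is nonempty, since $1/(\beta\gamma)\ll n_{\rm u}$ and $1/(\beta\gamma)\le d^{1/6}$. Given the teacher, the pseudo-labeled examples are i.i.d. Hence $n_y\ge n_{\rm u}/3$ with probability $1-o(1)$, and $y\mu_y=e_y+O_P(n_{\rm u}^{-1/2})$. We have $n_{\rm u}^{-1/2}\ll\sqrt{\beta\gamma}\le\gamma$, so Theorem 4.6 yields
$$\frac{y\mu_y}\gamma=\sqrt{\frac2\pi}\,\frac{\theta+Z_y}{1+\theta}+o_P(1).\tag{A.4}$$
Along any subsequence on which $\theta$ converges in $[0,\infty]$, the right side has a limit law with no atom at $0$. Therefore, with probability $1-o(1)$, we have $|\mu_y|\ge\gamma/\iota$ and $\mathrm{sign}(y\mu_y)=\mathrm{sign}(\theta+Z_y)$ for both classes. Lemma 5.1 gives the error formula. The convergence of $(Z_1,Z_{-1})$ gives the limit. $\square$

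### A.4 Downstream Task: Proof of Theorem 4.3

Let $\mathbf F(\mathbf x)=(f_k(\mathbf x)/\gamma)_{k\le K}$ and $\mathbf F_y=(yS_y^{(k)}/\gamma)_{k\le K}$. By Lemma 5.1 and (A.4),
$$(\mathbf F_y)_k=2\sqrt{\frac2\pi}\,\frac{\theta+Z_y^{(k)}}{1+\theta}+o_P(1).$$
The pairs $(Z_1^{(k)},Z_{-1}^{(k)})$ are independent over $k$.

If the noise in $\mathbf x$ is regular for every student, then $\|y\mathbf F(\mathbf x)-\mathbf F_y\|_2\le d^{-1/3}$. With overwhelming probability this covers all labeled examples, because their noise is independent of the students' inputs and initial weights.

Let $\Delta$ be the distance from $\mathbf 0$ to the segment $[\mathbf F_1,\mathbf F_{-1}]$. We first show that the probe succeeds when $\Delta\ge1/\iota$.

In that case some $\mathbf p^*$ of norm $\iota^3$ has $\langle\mathbf p^*,\mathbf F_y\rangle\ge\iota^2$ for both classes. Its training loss satisfies $L(\mathbf p^*)\le e^{-\iota^2/2}$. In the features $\mathbf F$, the probe runs for time $t'=\gamma^2d\in[d^{5/6},d]$. Convexity gives
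$$\tfrac{d}{dt}\|\mathbf p-\mathbf p^*\|_2^2\le2\big(L(\mathbf p^*)-L(\mathbf p)\big).$$
Since the loss is nonincreasing, the final probe satisfies
$$\|\mathbf p-\mathbf p^*\|_2^2+2t'L(\mathbf p)\le\iota^6+1 .$$
Thus $\|\mathbf p\|_2\le3\iota^3$ and $L(\mathbf p)=o(1)$.

With probability $1-o(1)$, each class holds at least a third of the labeled set. Each class then has an example with loss $o(1)$, so $\langle\mathbf p,\mathbf F_y\rangle\to\infty$ for both $y$. The test error therefore vanishes. The bound $\|\mathbf z_j\|_2\le2$ gives $\mathbb E\|y\mathbf F(\mathbf x)-\mathbf F_y\|_2=O(m\nu^q/\gamma)=O(d^{-1/2})$. Since $\ell$ is $1$-Lipschitz, the test loss vanishes too.

Now let $K\ge2$, and pass to a subsequence on which $\theta$ converges in $[0,\infty]$. For a finite limit, $(\mathbf F_1,\mathbf F_{-1})$ converges to a nondegenerate Gaussian in $\mathbb R^{2K}$, whose two halves are almost surely linearly independent. For an infinite limit, both vectors converge to the same nonzero vector. In either case $\Delta$ has an almost surely positive limit, so $\mathbb P(\Delta\ge1/\iota)\to1$.

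Finally, let $K=1$ and $\theta\to0$. Up to events of probability $o(1)$, we have $\Delta\ge1/\iota$ when $Z_1Z_{-1}>0$. By the Gaussian orthant formula, this event has limiting probability $\frac12+\frac{\arcsin\rho}\pi$. Otherwise the student predicts the same sign on both classes, and every multiple of it has error $\frac12+o(1)$. $\square$

### A.5 Proof of Theorem 4.4

Choose $c>0$ with $n_{\rm u}\ge d^{4c}\max\{\gamma^{-2},1/(\sqrt m\beta^2)\}$. Define
$$n=\lfloor n_{\rm u}d^{-2c}\rfloor,\qquad A=\frac{\alpha\beta n}{\sqrt{2\pi}},\qquad\gamma_k=A^k\sqrt{2/\pi}\,\beta\theta .$$
Then $A\ge d^c$, $n\gamma_0^2\to\infty$ and $\gamma_0/\beta\to\infty$. Let $R$ be the least $k\ge0$ with $\beta n\gamma_k>d^{-c}$. Since $\beta n\gamma_0\ge1/d$, we have $R\le\lceil1/c\rceil$. Give each of the first $R$ batches size $n$. The last batch then has size at least $n_{\rm u}/2$.

We claim that $e_y(f^{(k)})=\gamma_k(1+o_P(1))$ and $\gamma_k=o(1)$ for all $k\le R$. For $k=0$ this is Theorem 4.6.

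Suppose that the claim holds for some $k<R$. Since $n\gamma_k^2\to\infty$, the next batch has $D_y=\frac12n\gamma_k(1+o_P(1))$. Lemma 5.2 applies with $D=n\gamma_k$, because $D\ge\sqrt n$ and $\beta D\le d^{-c}$. It gives
$$e_y(f^{(k+1)})=A\gamma_k(1+o_P(1))+O_P(\beta)=\gamma_{k+1}(1+o_P(1)).$$
Also $\gamma_{k+1}=O(\beta D)=o(1)$, since $\alpha=O(1)$. This proves the claim.

The last batch has $y\mu_y=\gamma_R(1+o_P(1))$. Moreover $\beta\gamma_Rn_{\rm u}\ge d^c$, so its window (3.2) is nonempty. Lemma 5.1 with $\gamma'=\gamma_R$ completes the proof. $\square$

### A.6 Proof of Theorem 4.5

**Part 1.** Let $D=n_{\rm u}\gamma+\sqrt{n_{\rm u}}$. Theorem 4.6 gives $|D_y|=O_P(D)$. We have $\beta n_{\rm u}\gamma\ll1$ and $\beta\sqrt{n_{\rm u}}\ll\sqrt{\beta/\gamma}\le1$. Hence $\beta D\ll1$, and Lemma 5.2(1) applies.

**Part 2.** Changing $\varsigma$ preserves the law of $\mathbf x$ and flips its true label. The two test errors of any classifier therefore sum to one. It suffices to show that the two laws of the pseudo-labeled sample have total variation (TV) distance $o(1)$. We use the notation of Appendix B for the teacher.

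*Step 1: a simpler labeling rule.* Fix $\varsigma$, and let $(y_k',\mathbf g_k')_{k\le n_{\rm u}}$ describe the fresh inputs. Apply Lemma C.2 to the labeled and fresh noise patches together. From the resulting independent array, form the variables $\psi_i$ for the labeled inputs. Also form copies $X_k$ of the variable $X$ in Lemma C.3 for the fresh inputs. All of these are independent of each other, of the data, and of $\mathbf a(0)$.

Put $\widetilde U_y=\beta\sum_{i:y_i=y}\psi_i$, which is at most $\beta n_{\rm l}\ll1$. For $j\in J_y$ with $|a_j(0)|\le\iota$, let $\widetilde a_j$ have sign $y$ and satisfy
$$\Psi(|\widetilde a_j|)=\Psi(|a_j(0)|)-yu_j\widetilde U_y .$$
Set $\widetilde a_j=0$ for the other $j$. Let $\widetilde s_y=\beta(2mV)^{-1/2}\sum_jyu_j[y\widetilde a_j]_+^q$.

With probability $1-o(1)$, (B.3) gives $|U_y(T)-\widetilde U_y|=O(\beta n_{\rm l}d^{-1/8})$. By (B.2), the derivative of $s_y$ with respect to $U_y$ is $\widetilde O(\beta\sqrt m)=\widetilde O(1)$. Hence $|s_y-\widetilde s_y|=\widetilde O(d^{-1/8})$.

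By (B.8), the teacher's normalized output on input $k$ is $y_k'\widetilde s_{y_k'}+X_k+\widetilde O(d^{-1/8})$. Lemma C.3 bounds the probability that any of these error terms changes a sign by $n_{\rm u}\widetilde O(d^{-1/8})=o(1)$. We may therefore replace the pseudo-labels by
$$\widetilde y_k=\mathrm{sign}\Big(X_k+\frac\beta{\sqrt{2mV}}\sum_ju_j[y_k'\widetilde a_j]_+^q\Big).$$

*Step 2: the case $n_{\rm u}\gamma^2\to0$.* Given $\widetilde{\mathbf a}$ and the inputs, the $\widetilde y_k$ are independent with means $O(\max_y|\widetilde s_y|)+d^{-\omega(1)}$. Lemma B.1 and (B.7) give $\widetilde s_y=O_P(\gamma)$. By Pinsker's inequality, the conditional TV distance from fair coins is $O_P(\sqrt{n_{\rm u}}\gamma)+o(1)$. This distance is bounded by one, so its expectation tends to zero for both values of $\varsigma$.

*Step 3: the case $\theta\to0$.* The observed signal patch is $(\varsigma y_k')\mathbf v_0$, and $y_k'\widetilde a_j=(\varsigma y_k')(\varsigma\widetilde a_j)$. The sample is thus generated from $\varsigma\widetilde{\mathbf a}$ by a random map that does not depend on $\varsigma$. It suffices to show that $\widetilde{\mathbf a}$ is within TV distance $o(1)$ of the symmetric law $\mathcal N(\mathbf 0,\mathbf I_{2m})$.

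Condition on $\widetilde U_{\pm1}$, and let $U=\max_y\widetilde U_y$. The $\widetilde a_j$ are now independent. On either half of $[-\iota/2,\iota/2]$, the inverse of the map $a_j(0)\mapsto\widetilde a_j$ is
$$x\mapsto x\big(1\pm(q-2)\widetilde U_{\mathrm{sign}(x)}|x|^{q-2}\big)^{-1/(q-2)}.$$
This equals $x(1+O(U|x|^{q-2}))$, and its derivative is $1+O(U|x|^{q-2})$. On that interval, the density of $\widetilde a_j$ is therefore the standard normal density times $1+O(U(1+|x|^q))$. The remaining mass of both laws is $d^{-\omega(1)}$.

Each coordinate thus has squared Hellinger distance $O(U^2)+d^{-\omega(1)}$ from $\mathcal N(0,1)$. By subadditivity over coordinates, the conditional TV distance is $O(\sqrt m\,U)+o(1)$. Lemma C.4 gives $\sqrt m\,\mathbb EU=O(\sqrt m\beta n_{\rm l}\tau_*)=O(\theta)$, which tends to zero. $\square$

## B Proofs for the Supervised Learning Setting

We work under the assumptions of Lemma 5.2 and on the event $\mathcal E$.

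### B.1 Noise Memorization and Feature Learning

Let $\Psi(x)=x^{2-q}/(q-2)$. This is the time at which the solution of $\dot h=h^{q-1}$ started at $x>0$ diverges. Define
$$\tau_i(t)=\frac1n\int_0^t|r_i|\,ds,\qquad U_y(t)=\beta\sum_{i:y_i=y}y\widehat y_i\tau_i(t),\qquad H_i=\max_{j:u_j=\widehat y_i}h_{ji}(0)\ge1 .$$
Equation (A.1) gives the decomposition of Cao et al. (2022):
$$\mathbf z_j(t)=\mathbf z_j(0)+\frac1d\sum_ic_{ji}(t)\mathbf g_i,\qquad\dot c_{ji}=u_j\widehat y_i\dot\tau_i[h_{ji}]_+^{q-1},\qquad c_{ji}(0)=0.\tag{B.1}$$
Equation (A.2) integrates exactly:
$$\Psi(b_j(t))=\Psi(b_j(0))-yu_jU_y(t),\qquad j\in J_y.\tag{B.2}$$

**Lemma B.1.** With probability $1-o(1)$, for all $t\le d^{C_0}$ and all indices, we have $|c_{ji}|\le\iota/\nu$, $|U_y|\le\iota^{-q}$, and
$$\tau_i(t)=\min\{t/(2n),\Psi(H_i)\}+O(d^{-1/8}).\tag{B.3}$$
Moreover, $\sup_{t\le d^{C_0}}|U_y(t)|=O_P(\beta D)$ and $U_y(T)=\beta\tau_*(D_y+o_P(D))$.

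*Proof.* Let $t_1$ be the first time at which some $|c_{ji}|$ equals $\iota/\nu$ or some $|U_y|$ equals $\iota^{-q}$, capped at $d^{C_0}$. We argue on $[0,t_1]$ and then show that neither bound is reached.

*Step 1: margins.* By (B.2), $b_j\le2\iota$. Put $\bar h_{ji}=h_{ji}(0)+c_{ji}$. By (B.1) and (A.3),
$$|h_{ji}-\bar h_{ji}|\le n\cdot\frac\iota\nu\cdot\frac\iota{\sqrt d}\le d^{-1/6}.$$
If $u_j\ne\widehat y_i$, then $\bar h_{ji}$ is nonincreasing, and it does not move while $\bar h_{ji}\le-d^{-1/6}$. For these filters, $|c_{ji}|\le\iota+1$ and $h_{ji}\le\iota+1$. Therefore
$$\widehat y_if(\mathbf x_i)=\nu^q\Big(\sum_{j:u_j=\widehat y_i}[h_{ji}]_+^q+\widetilde O(m)\Big).\tag{B.4}$$

*Step 2: proof of (B.3).* Let $\bar H_i(t)=\max_{j:u_j=\widehat y_i}\bar h_{ji}(t)$. This function is nondecreasing and starts at $H_i\ge1$. For almost every $t$, its derivative is that of a maximizing filter, namely $\dot\tau_i\bar H_i^{q-1}(1+O(d^{-1/6}))$. Integrating, and using $\Psi\le1$ on $[1,\infty)$, gives
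$$\tau_i(t)=\Psi(H_i)-\Psi(\bar H_i(t))+O(d^{-1/6}).\tag{B.5}$$
In particular $\tau_i\le\Psi(H_i)+O(d^{-1/6})\le2$.

Let $t_i^*$ be the first time at which $\bar H_i=d^{1/8}$, with $t_i^*=\infty$ if there is none. Up to that time, (B.4) and (A.3) bound the margin by $O(d^{-5/24})$ in absolute value. Hence $\tau_i(t)=(1+O(d^{-5/24}))\,t/(2n)$. Together with the upper bound on $\tau_i$, this proves (B.3) for $t\le t_i^*$.

For $t\ge t_i^*$, (B.5) gives $\tau_i(t)=\Psi(H_i)+O(d^{-1/8})$. Also $t/(2n)\ge t_i^*/(2n)=\Psi(H_i)+O(d^{-1/8})$. So (B.3) holds for these times too.

*Step 3: the bound on $c_{ji}$ is not reached.* Suppose that $|c_{ji}|\ge\iota/(2\nu)$. By Step 1, $u_j=\widehat y_i$, so $c_{ji}$ is positive and nondecreasing. Then $\iota/(3\nu)\le h_{ji}\le2\iota/\nu$. By (B.4), the margin is at least $(\iota/3)^q-1$, so $\dot c_{ji}=d^{-\omega(1)}$. The further growth of $c_{ji}$ up to time $d^{C_0}$ is $o(1)$.

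*Step 4: the bound on $U_y$ is not reached.* By Lemma C.2, with probability $1-o(1)$ we have $\Psi(H_i)=\psi_i$ for all $i$. Here the $\psi_i\in[0,1]$ are i.i.d. copies of the variable $\psi$ in Lemma C.4, independent of the inputs and labels. By (B.3),
$$U_y(t)=\beta\sum_{i:y_i=y}y\widehat y_i\min\{t/(2n),\psi_i\}+O(\beta d^{-1/24}).\tag{B.6}$$
Write $\min\{s,\psi_i\}=\int_0^s\mathbb 1[\psi_i>r]\,dr$. For all $t$, the sum in (B.6) has absolute value at most
$$|D_y|+\int_0^1\Big|\sum_{i:y_i=y}y\widehat y_i\big(\mathbb 1[\psi_i>r]-\mathbb P(\psi>r)\big)\Big|\,dr .$$
The integral has expectation at most $\sqrt n$. Thus $\sup_{t\le t_1}|U_y|=O_P(\beta D)$, which is below $\iota^{-q}$ with probability $1-o(1)$. On this event $t_1=d^{C_0}$.

At $t=T$, each minimum in (B.6) equals $\psi_i$. Given the labels, the sum has mean $D_y\mathbb E\psi$ and variance at most $n\,\mathrm{Var}(\psi)$. Lemma C.4 and $d^{-1/24}=o(\tau_*)$ give the formula for $U_y(T)$. $\square$

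### B.2 Proof of Lemma 5.2

**Training loss and error.** By (B.4), all margins exceed $-1$. Hence $\ell(\widehat y_if(\mathbf x_i))\le4|r_i|$. Since the loss is nonincreasing,
$$T\,L(\mathbf W(T))\le4\sum_i\tau_i(T)\le8n .$$
Step 2 above also shows that $t_i^*\le3n\le T$. At time $T$, each margin is therefore at least $\nu^q((d^{1/8}-1)^q-\widetilde O(m))>0$.

**Signal part.** Since $|U_y|b_j(0)^{q-2}\le\iota^{-2}$, expanding (B.2) gives
$$b_j(t)^q=b_j(0)^q+q\,yu_jU_y(t)\,b_j(0)^{2q-2}\big(1+O(\iota^{-2})\big).$$
By the law of large numbers, $\sum_{j\in J_y}b_j(0)^{2q-2}=2mM_{2q-2}(1+o_P(1))$. Thus, uniformly in $t$,
$$s_y:=\frac{yS_y}{\nu^q\sqrt{2mV}}=\beta\Big(Z_y+(1+o_P(1))\,qM_{2q-2}\sqrt{2m/V}\;U_y(t)\Big).\tag{B.7}$$
Lemma B.1 and $\sqrt m\beta\le1$ give $\sup_t|s_y|=O_P(\beta D)$. They also give
$$s_y(T)=\beta\big(Z_y+\alpha D_y+o_P(1+\alpha D)\big).$$

**Noise part.** For regular $\mathbf g$, (B.1) gives $|\langle\mathbf z_j(t)-\mathbf z_j(0),\mathbf g\rangle|\le d^{-1/6}$. Since $\sqrt m\,d^{-1/6}\le d^{-1/8}$,
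$$\frac{f_{\mathbf W(t)}(\mathbf x)}{\nu^q\sqrt{2mV}}=ys_y+\frac1{\sqrt{2mV}}\sum_ju_j[\langle\mathbf z_j(0),\mathbf g\rangle]_+^q+\widetilde O(d^{-1/8}).\tag{B.8}$$
For fresh $\mathbf g$, the vector $(\langle\mathbf z_j(0),\mathbf g\rangle)_j$ is centered Gaussian. Its covariance is within $2m\iota/\sqrt d$ of the identity in Frobenius norm. By Lemma C.2, the middle term of (B.8) is within TV distance $\widetilde O(d^{-5/12})$ of the variable $X$ in Lemma C.3. With the symmetric density $\varphi_m$ from that lemma,
$$e_y=2\int_0^{s_y}\varphi_m(x)\,dx+\widetilde O(d^{-1/8}).$$
The density $\varphi_m$ converges uniformly to the standard normal density. Also $\sup_t|s_y|=o_P(1)$ and $d^{-1/8}\ll\beta$. Hence $e_y=(\sqrt{2/\pi}+o_P(1))s_y+o(\beta)$ uniformly in $t$, which proves both parts. $\square$

### B.3 Proof of Theorem 4.6

With true labels, $D_y=n_y=\frac12n_{\rm l}(1+o_P(1))$. Apply Lemma 5.2 with $D=n_{\rm l}$. $\square$

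## C Auxiliary Lemmas

**Lemma C.1.** For $n\le2d^{C_0}$, the following event $\mathcal E$ has overwhelming probability. For all indices and all signs $u,y$:

- $|G_{ik}-\delta_{ik}|\le\iota/\sqrt d$ and $|\langle\mathbf z_j(0),\mathbf z_k(0)\rangle-\delta_{jk}|\le\iota/\sqrt d$;
- $|a_j(0)|\le\iota$ and $|h_{ji}(0)|\le\iota$;
- $\max_{j:u_j=u}ya_j(0)\ge1$ and $\max_{j:u_j=u}h_{ji}(0)\ge1$.

*Proof.* Gaussian and chi-square tail bounds give failure probability $e^{-\Omega(\iota^2)}$ for each inequality in the first two items. Given inputs with $G_{ii}\ge1/2$, each maximum in the third item involves $m$ independent centered Gaussians of variance at least $1/2$. It is below $1$ with probability $e^{-\Omega(m)}$. A union bound completes the proof. $\square$

**Lemma C.2.** If $\|\boldsymbol\Sigma-\mathbf I\|_F\le1/2$, then $\mathrm{TV}(\mathcal N(\mathbf 0,\boldsymbol\Sigma),\mathcal N(\mathbf 0,\mathbf I))\le\|\boldsymbol\Sigma-\mathbf I\|_F$.

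Consequently, suppose that $n\le2d^{1/12}$ inputs and their labels are independent of the initial weights. Then $(h_{ji}(0))_{j,i}$ can be coupled to equal, with probability $1-o(1)$, an i.i.d. standard normal array that is independent of the inputs, the labels and $\mathbf a(0)$.

*Proof.* We have $x-\log(1+x)\le x^2$ for $|x|\le1/2$. The Kullback–Leibler divergence is therefore at most $\frac12\|\boldsymbol\Sigma-\mathbf I\|_F^2$, and Pinsker's inequality gives the first claim.

Given the inputs, the labels and $\mathbf a(0)$, the array has $2m$ independent rows with law $\mathcal N(\mathbf 0,\mathbf G)$. When $\mathbf G$ satisfies the bound in Lemma C.1, the full covariance is within $\sqrt{2m}\,n\iota/\sqrt d=o(1)$ of the identity in Frobenius norm. Take a conditional maximal coupling. $\square$

**Lemma C.3.** Let $X=(2mV)^{-1/2}\sum_{j\le2m}u_j[\zeta_j]_+^q$, where the $\zeta_j$ are i.i.d. standard normal. The law of $X$ is within TV distance $d^{-\omega(1)}$ of a symmetric law whose density $\varphi_m$ converges uniformly to the standard normal density.

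*Proof.* We use Gnedenko's local limit theorem (Petrov, 1975, Chapter VII). It states that if some partial sum of i.i.d. variables with finite positive variance has a bounded density, then the densities of the standardized sums converge uniformly to the standard normal density.

Let $Y_j=[\zeta_j]_+^q-[\zeta_{m+j}]_+^q$ for $j\le m$. This variable is zero with probability $1/4$. Conditioned on being nonzero, it is symmetric with variance $8V/3$. Its conditional characteristic function is $(\chi+\bar\chi+|\chi|^2)/3$, where $\chi$ is the characteristic function of $|\zeta|^q$.

The density of $|\zeta|^q$ is proportional to $x^{1/q-1}\exp(-x^{2/q}/2)$, so it lies in $L^p$ for some $p\in(1,2)$. By the Hausdorff–Young inequality, a finite power of $|\chi|$ is integrable. Hence a fixed number of the conditioned variables has a sum with bounded density, and the local limit theorem applies.

Let $k$ be the number of nonzero $Y_j$. By Hoeffding's inequality, $|k-3m/4|\le m^{3/4}$ except with probability $2e^{-2\sqrt m}=d^{-\omega(1)}$. Given any such $k$, the variable $X$ is symmetric with variance $4k/(3m)=1+o(1)$. Its density is uniformly within $o(1)$ of the standard normal density. Let $\varphi_m$ be the mixture of these conditional densities. $\square$

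**Lemma C.4.** Let $H$ be the maximum of $m$ independent standard normals, and let $\psi=\Psi(\max\{H,1\})$. Then $\psi/\tau_*\to1$ in $L^2$.

*Proof.* We have $\tau_*=\Psi(\sqrt{2\log m})$, and $H/\sqrt{2\log m}\to1$ in probability. On the event $H\ge\sqrt{\log m}$, the ratio $\psi/\tau_*$ is at most $2^{q/2}$, so bounded convergence applies. The complement has probability at most $\exp(-m^{1/3})$ for large $m$. There the ratio is at most $1/\tau_*$, which is polylogarithmic in $m$. $\square$
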